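# Backward Semigroups Are Necessary and Sufficient for the Value of Stochastic Games with a Bounded Number of Impulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the nonlinear criteria under which zero-sum impulse games have a value. A criterion is any functional of bounded random variables on Wiener space that is, on bounded sets, uniformly continuous and uniformly strictly increasing for the $L^1$ distance. No convexity, law invariance or time consistency is assumed. The games have bounded Lipschitz coefficients and bounded costs that are uniformly continuous in time. Each player has a fixed finite number of impulses, to be used before a deadline not later than the payment date. We prove that all these games have a value if and only if the criterion is generated by a backward semigroup with a pasting property and a compensation property. This condition does not imply filtration consistency: it holds for BSDEs whose generator depends on the past of $Z$, under a smallness assumption. It fails for the worst case over every set of at least two equivalent priors that is compact in total variation.

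## 1 Introduction

The existence of a value for zero-sum stochastic differential games goes back to Fleming and Souganidis [10], who used the strategies of Elliott and Kalton [9] and evaluated payoffs by linear expectation. Buckdahn and Li [1] replaced this expectation by the solution of a backward stochastic differential equation (BSDE). Their main tool was the backward semigroup of Peng [15].

Games in which both players use impulse controls were studied by Cosso [4], El Asri and Mazid [7] and Perninge [16, 17]. The state evolves according to
$$X_s=x+\int_0^s b(r,X_r)\,dr+\int_0^s\sigma(r,X_r)\,dW_r+\sum_m\xi_m\mathbf 1_{\{\tau_m\le s\}}+\sum_l\eta_l\mathbf 1_{\{\rho_l\le s\}},\tag{1.1}$$
where $u=(\tau_m,\xi_m)$ and $v=(\rho_l,\eta_l)$ are the controls of players I and II. Player II pays player I the amount
$$\Gamma(u,v)=\Phi(X_T)+\int_0^T\ell(s,X_s)\,ds-\sum_{\tau_m\le T}c(\tau_m,\xi_m)+\sum_{\rho_l\le T}\chi(\rho_l,\eta_l).\tag{1.2}$$

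Zhang [18] brought backward semigroups to these games by placing the intervention costs in the terminal condition of a BSDE. When the generator does not involve the state, the resulting gain functional has the form
$$J(u,v)=\mathcal E[\Gamma(u,v)],\tag{1.3}$$
where $\mathcal E$ sends the terminal condition to the initial value of the BSDE.

Formula (1.3) makes sense for every functional $\mathcal E$. One may therefore ask whether the backward semigroup is only a method of proof, or whether the existence of a value requires it. The papers above start from a criterion with a recursive structure. The same is true of axiomatic treatments such as Grigorova, Quenez and Yuan [12], which assume consistency and a zero-one law. We assume only the monotonicity and continuity condition (A3) below, and obtain the following results.

* First, all impulse games with finite budgets have a value if and only if $\mathcal E$ has a backward semigroup in the sense of Definition 2.4. The same condition characterizes the existence of a value in all perfect-information games with finitely many stages and countably many actions. It can be tested on stopping games with a single date (Theorem 2.1).
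* Second, the condition holds for BSDEs whose generator depends on the past of $Z$, when the Lipschitz constant $\mu$ satisfies $\mu^2T<1$ (Theorem 5.1). This gives a criterion under which all these games have a value, although it is not filtration consistent in the sense of Coquet, Hu, Mémin and Peng [3]. Conversely, under the domination condition of [3], the orbits of the semigroup that we construct are always solutions of BSDEs (Theorem 5.2).
* Finally, a sequentially weak\* continuous criterion satisfies the condition if and only if its level sets are hyperplanes (Theorem 5.3). In particular, some impulse game has no value under the worst case over an unknown constant drift.

Our games differ from those of [4, 18] in three ways. The number of impulses is bounded, and in exchange no inequality between the costs is needed. Impulses must be made before a deadline $S\le T$. Simultaneous impulses both take effect. The necessity part uses only the deadline: it also holds with unlimited impulses, under the cost inequalities and the priority rule of [4, 18].

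The closest ideas come from decision theory. Machina [14] lets conditional preferences depend on what would have happened outside the conditioning event, as our conditional prices do. Our pasting property is related to betweenness (Dekel [5]) and to the weak decomposability of Grant, Kajii and Polak [11], which concern a single decision maker. Step 2 in the proof of Theorem 3.1 is inspired by the strategy improvement of Hoffman and Karp [13].

Section 2 contains the definitions and the main theorem. Section 3 relates backward semigroups to games with finitely many stages, and Section 4 treats impulse games. Section 5 applies the theorem to BSDEs and to model uncertainty. Section 6 lists what remains open. Two technical lemmas are proved in the Appendix.

## 2 Preliminaries and Notations

Let $(\Omega,\mathcal F_T,\mathbb P)$ be the Wiener space of a $d$-dimensional Brownian motion $W$ on $[0,T]$, with its augmented filtration $(\mathcal F_t)$. Put $L_t=L^\infty(\mathcal F_t)$ and $L=L_T$, with norm $\|\cdot\|$. Thus $L_0=\mathbb R$. The space of square integrable progressive processes is $\mathcal M^2$. For $F,H\in L$ and an event $B$, the *pasting* of $H$ and $F$ on $B$ is
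$$[H,F]_B=H\mathbf 1_B+F\mathbf 1_{B^c}.$$

We use the following assumptions.

**(A1)** The functions $b,\sigma,\ell$ on $[0,T]\times\mathbb R^n$ and $\Phi$ on $\mathbb R^n$ are Borel, bounded, and Lipschitz in $x$ uniformly in time.

**(A2)** The sets $U,V\subset\mathbb R^n$ are nonempty and Borel. The costs $c:[0,T]\times U\to\mathbb R$ and $\chi:[0,T]\times V\to\mathbb R$ are Borel, bounded, and continuous in time uniformly in the second variable.

**(A3)** The criterion $\mathcal E:L\to\mathbb R$ is nondecreasing. For all uniformly bounded sequences with $F_n\ge H_n$,
$$\mathcal E[F_n]-\mathcal E[H_n]\to0\quad\Longleftrightarrow\quad\mathbb E[F_n-H_n]\to0 .$$

An impulse game also has a *deadline* $S\in(0,T]$ and *budgets* $N_1,N_2\in\{1,2,\dots,\infty\}$.

**Definition 2.1.** A control of player I is a sequence $u=(\tau_m,\xi_m)_{m\le N}$, where $N\le N_1$ is a finite deterministic integer. The $\tau_m$ are nondecreasing stopping times with values in $[0,S)\cup\{\infty\}$, and $\xi_m$ is $\mathcal F_{\tau_m}$-measurable with values in $U$. Controls of player II are defined in the same way from $N_2$ and $V$. The two sets of controls are $\mathcal U$ and $\mathcal V$.

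Two controls *agree before* a stopping time $\tau$ if, almost surely, they list the same impulses at times strictly before $\tau$. Controls that agree before $S$ are identified.

**Definition 2.2.** A nonanticipative strategy of player I is a map $\alpha:\mathcal V\to\mathcal U$ that preserves agreement before every stopping time $\tau\le S$. Strategies $\beta:\mathcal U\to\mathcal V$ of player II are defined likewise. With $J$ given by (1.1)–(1.3), put
$$V^-=\inf_\beta\sup_uJ(u,\beta(u)),\qquad V^+=\sup_\alpha\inf_vJ(\alpha(v),v).$$
The impulse game *has a value* if $V^-=V^+$.

**Definition 2.3.** A *discrete game* has finitely many stages $k=1,\dots,K$. Stage $k$ has a date $t_k$, belongs to one player, and has a nonempty countable action set $A_k$. The dates satisfy $0\le t_1\le\dots\le t_K\le T$. The payoffs form a uniformly bounded family in $L$, indexed by $A_1\times\dots\times A_K$.

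A strategy of a player assigns an $\mathcal F_{t_k}$-measurable action to each of that player's stages $k$ and each history in $A_1\times\dots\times A_{k-1}$. Strategies $\mathsf a$ of player I and $\mathsf b$ of player II determine a play, and hence a payoff $\Gamma(\mathsf a,\mathsf b)\in L$. The game has a value if
$$\sup_{\mathsf a}\inf_{\mathsf b}\mathcal E[\Gamma(\mathsf a,\mathsf b)]=\inf_{\mathsf b}\sup_{\mathsf a}\mathcal E[\Gamma(\mathsf a,\mathsf b)].$$

A special case is the *one-date stopping game* with data $t\in[0,T]$, $F,H\in L$ and $\varepsilon>0$. At time $t$, player I may stop and receive $F-\varepsilon$. If she does not, player II may stop and pay $F+\varepsilon$. If neither stops, the payoff is $H$. When they continue on $A\in\mathcal F_t$ and $B\in\mathcal F_t$ respectively, the payoff is
$$R(A,B)=H\mathbf 1_{A\cap B}+(F+\varepsilon)\mathbf 1_{A\setminus B}+(F-\varepsilon)\mathbf 1_{A^c}.\tag{2.1}$$

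**Definition 2.4.** A *backward semigroup* for $\mathcal E$ is a family of maps $G_{s,t}:L_t\to L_s$, $0\le s\le t\le T$, with the following properties.

* **(G1)** $G_{t,t}$ is the identity, $G_{r,s}\circ G_{s,t}=G_{r,t}$, and $G_{0,T}=\mathcal E$.
* **(G2)** (Pasting.) If $G_{t,T}H=G_{t,T}F$, then $G_{t,T}[H,F]_B=G_{t,T}F$ for all $B\in\mathcal F_t$.
* **(G3)** (Compensation.) For all $t$ and $F,H\in L$ there is $\pi\in L_t$ with $G_{t,T}(H-\pi)=G_{t,T}F$.

We do not require $G_{t,T}$ to be monotone. Nor do we require it to commute with all pastings: (G2) concerns only payoffs that have the same image.

**Definition 2.5.** Write $H\sim_tF$ if $\mathcal E\big[[H,F]_B\big]=\mathcal E[F]$ for every $B\in\mathcal F_t$. The criterion *has conditional prices* if for all $t$ and $F,H\in L$ there is $\pi\in L_t$ with $H-\pi\sim_tF$.

Our main result is the following.

**Theorem 2.1.** *Assume (A3). The following statements are equivalent.*

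*(a) $\mathcal E$ has a backward semigroup.*

*(b) $\mathcal E$ has conditional prices.*

*(c) Every discrete game has a value.*

*(d) Every one-date stopping game has a value.*

*(e) Every impulse game satisfying (A1)–(A2), in any dimension $n$, with any deadline and with finite budgets, has a value.*

We prove (a)⇔(b) in Proposition 3.1, (b)⇒(c) in Theorem 3.1, (c)⇒(e) in Theorem 4.1, (e)⇒(d) in Theorem 4.2, and (d)⇒(b) in Theorem 3.2. Assumption (A3) is in force throughout Sections 3 and 4, and is used in the following form.

**Lemma 2.1.** *Assume (A3). On every bounded subset of $L$:*

*(i) there is a nondecreasing function $\varpi$ with $\varpi(0+)=0$ such that $|\mathcal E[F]-\mathcal E[H]|\le\varpi(\mathbb E|F-H|)$;*

*(ii) for every $r>0$ there is $\kappa>0$ such that $F\ge H$ and $\mathbb E[F-H]\ge r$ imply $\mathcal E[F]\ge\mathcal E[H]+\kappa$; in particular, $\mathcal E$ is strictly increasing;*

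*(iii) if $\mathbb E[\zeta_n^-]\to0$ and $\limsup(\mathcal E[F_n+\zeta_n]-\mathcal E[F_n])\le0$, then $\mathbb E|\zeta_n|\to0$.*

**Proof.** For ordered pairs, (i) and (ii) restate (A3). For a general pair in (i), compare both variables with $F\vee H$. In (iii), part (i) allows us to replace $\zeta_n$ by $\zeta_n^+$, and then (A3) applies. □

## 3 Backward Semigroups and Dynamic Programming

We begin with the basic properties of prices.

**Lemma 3.1.** *Assume (b). The variable $\pi$ of Definition 2.5 is unique; denote it by $\pi_t(H|F)$. It satisfies*
$$\mathcal E[H-\pi_t(H|F)]=\mathcal E[F],\qquad|\pi_t(H|F)|\le\|H-F\|.\tag{3.1}$$
*If $H\le H'$ on $D\in\mathcal F_t$, then $\pi_t(H|F)\le\pi_t(H'|F)$ on $D$. In particular, the price is local: if $H=H'$ on $D$, the two prices coincide on $D$.*

**Proof.** Let $\pi,\pi'$ be prices of $H,H'$, and put $B=D\cap\{\pi>\pi'\}$. Both $[H-\pi,F]_B$ and $[H'-\pi',F]_B$ are evaluated at $\mathcal E[F]$. They are equal off $B$, and the first is strictly smaller on $B$. Hence $\mathbb P(B)=0$. This proves the comparison and uniqueness.

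The identity in (3.1) is the case $B=\Omega$ of Definition 2.5. The bound follows by comparing $H$ with $F\pm\|H-F\|$, whose prices are $\pm\|H-F\|$. □

**Proposition 3.1.** *Statements (a) and (b) are equivalent. When they hold, $\sim_t$ is an equivalence relation whose classes are stable under pasting on events of $\mathcal F_t$. The class of $F$ contains exactly one element of $L_t$, denoted by $Y_t[F]$.*

**Proof.** Assume (a) and take $\pi$ from (G3). By (G2), all the variables $[H-\pi,F]_B$ with $B\in\mathcal F_t$ have the image $G_{t,T}F$. Applying $G_{0,t}$ gives $H-\pi\sim_tF$.

Assume (b). The relation $\sim_t$ is reflexive, and it is symmetric because $[F,H]_B=[H,F]_{B^c}$. Moreover, $H\sim_tF$ means exactly that $\pi_t(H|F)=0$. Suppose that $H\sim_tF$ and $H'\sim_tF$. By locality, $[H,H']_B\sim_tF$ for every $B\in\mathcal F_t$. All these pastings are therefore evaluated at $\mathcal E[F]$, so $H\sim_tH'$. This proves transitivity and stability under pasting. By uniqueness of prices, the only element of $L_t$ in the class of $F$ is $Y_t[F]=-\pi_t(0|F)$.

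For $s\le t$, the relation $\sim_t$ implies $\sim_s$. Hence $Y_s[Y_t[F]]=Y_s[F]$ and $\mathcal E[Y_t[F]]=\mathcal E[F]$. Let $G_{s,t}$ be the restriction to $L_t$ of $Y_s[\cdot]$ if $s>0$, and of $\mathcal E$ if $s=0<t$. Let $G_{0,0}$ be the identity. Then (G1) holds. Two payoffs have the same image under $G_{t,T}$ exactly when they are $\sim_t$-equivalent, so (G2) and (G3) hold as well. □

Ordinary backward induction is not available, because the ranking of payoffs at time $t$ depends on the reference payoff $F$. The right reference is the outcome of optimal play, which is not known in advance. We obtain it approximately from a maximizing sequence.

**Theorem 3.1.** *If $\mathcal E$ has conditional prices, then every discrete game has a value.*

**Proof.** We use induction on the number $K$ of stages, for all criteria at once. The case $K=0$ is trivial. Replacing $\mathcal E$ by $-\mathcal E[-\,\cdot\,]$ and $\Gamma$ by $-\Gamma$ exchanges the players and preserves (A3) and (b). So we may assume that the first stage belongs to player I. Let $t$ be its date and write $\pi=\pi_t$.

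By a *subgame* we mean a game with the stages $2,\dots,K$ and arbitrary uniformly bounded payoffs. Every subgame has a value by the induction hypothesis. Its dates are at least $t$. Hence its strategies can be pasted along countable $\mathcal F_t$-measurable partitions, and the payoffs and their prices are then pasted accordingly.

*Step 1: conditional values.* We claim that for every subgame $\Gamma$ and every $F\in L$ there is $p\in L_t$ with the following property. For each $\varepsilon>0$ there are strategies $\mathsf a^\varepsilon,\mathsf b^\varepsilon$ such that
$$\pi(\Gamma(\mathsf a^\varepsilon,\mathsf b)|F)\ge p-\varepsilon\ \text{ for all }\mathsf b,\qquad\pi(\Gamma(\mathsf a,\mathsf b^\varepsilon)|F)\le p+\varepsilon\ \text{ for all }\mathsf a.\tag{3.2}$$
Define
$$\underline p=\operatorname*{ess\,sup}_{\mathsf a}\operatorname*{ess\,inf}_{\mathsf b}\pi(\Gamma(\mathsf a,\mathsf b)|F)\ \le\ \overline p=\operatorname*{ess\,inf}_{\mathsf b}\operatorname*{ess\,sup}_{\mathsf a}\pi(\Gamma(\mathsf a,\mathsf b)|F).$$
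Each essential extremum is the extremum of a countable subfamily. By pasting, it is attained within $\varepsilon$ almost surely by a single strategy. So it suffices to show that $\Delta=(\overline p-\underline p)/2$ vanishes.

Suppose that $\mathbb E\Delta>0$. Put $\zeta=\underline p+\Delta$ and consider the subgame $\Gamma-\zeta$. Given $\mathsf a$ and $\varepsilon\in(0,1)$, choose $\mathsf b$ such that the price $\pi'$ of $\Gamma(\mathsf a,\mathsf b)$ is at most $\underline p+\varepsilon$. The variable $H=\Gamma(\mathsf a,\mathsf b)-\pi'$ satisfies $\mathcal E[H]=\mathcal E[F]$, and
$$\Gamma(\mathsf a,\mathsf b)-\zeta\le H-\Delta+\varepsilon .$$
By Lemma 2.1, the right side is evaluated at no more than $\mathcal E[F]-\kappa+\varpi(\varepsilon)$, where $\kappa>0$ does not depend on $\mathsf a$ or $\varepsilon$. Thus the sup-inf of the subgame $\Gamma-\zeta$ is smaller than $\mathcal E[F]$. Symmetrically, its inf-sup is larger than $\mathcal E[F]$. This contradicts the induction hypothesis and proves the claim.

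*Step 2: choice of the reference.* For $j\in A_1$, let $\Gamma^j$ be the subgame that follows the first action $j$. For an $\mathcal F_t$-measurable action $\iota$, let $w(\iota)$ be the value of the subgame $\Gamma^\iota=\sum_j\mathbf 1_{\{\iota=j\}}\Gamma^j$. Put $w=\sup_\iota w(\iota)$. Player I can choose $\iota$ and then play almost optimally, so the sup-inf of the full game is at least $w$.

Choose $\iota_n$ with $w(\iota_n)\to w$, and $1/n$-optimal strategies $\hat{\mathsf a}_n,\hat{\mathsf b}_n$ in $\Gamma^{\iota_n}$. Put
$$F_n=\Gamma^{\iota_n}(\hat{\mathsf a}_n,\hat{\mathsf b}_n),\qquad\text{so that}\qquad\mathcal E[F_n]\to w.$$
Apply Step 1 to $\Gamma^j$ and $F_n$ with $\varepsilon=1/n$. This gives $p_n^j$, $\mathsf a_n^j$ and $\mathsf b_n^j$. The variables $p_n=\sup_jp_n^j$ are uniformly bounded. Write $\mathsf a_n^\iota,\mathsf b_n^\iota$ for the pasted strategies. Then
$$\pi(\Gamma^\iota(\mathsf a,\mathsf b_n^\iota)|F_n)\le p_n+1/n\qquad\text{for all }\iota\text{ and }\mathsf a.\tag{3.3}$$
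We show that $\mathbb E|p_n|\to0$.

In $\Gamma^{\iota_n}$, let player II answer $\hat{\mathsf a}_n$ with $\mathsf b_n^{\iota_n}$ on $\{p_n+1/n<0\}$ and with $\hat{\mathsf b}_n$ elsewhere. Let $H_n$ be the payoff and $\pi_n=\pi(H_n|F_n)$. By (3.3) and locality,
$$\pi_n\le-(p_n+1/n)^-\le0 .$$
We have $\mathcal E[H_n-\pi_n]=\mathcal E[F_n]\to w$, while $\mathcal E[H_n]\ge w(\iota_n)-1/n\to w$. Assumption (A3) gives $\mathbb E|\pi_n|\to0$. Therefore $\mathbb E[p_n^-]\to0$.

Next choose an $\mathcal F_t$-measurable $\iota_n'$ with $p_n^{\iota_n'}\ge p_n-1/n$. Since $w(\iota_n')\le w$, player II has an answer to $\mathsf a_n^{\iota_n'}$ in $\Gamma^{\iota'_n}$ whose payoff $H_n'$ satisfies $\mathcal E[H_n']\le w+1/n$. By (3.2), its price $\pi_n'=\pi(H'_n|F_n)$ is at least $p_n-2/n$. Hence $\mathbb E[(\pi_n')^-]\to0$, and
$$\limsup_n\big(\mathcal E[H_n']-\mathcal E[H_n'-\pi_n']\big)=\limsup_n\big(\mathcal E[H_n']-\mathcal E[F_n]\big)\le0 .$$
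Lemma 2.1(iii) gives $\mathbb E|\pi_n'|\to0$. Therefore $\mathbb E[p_n^+]\to0$.

*Step 3: conclusion.* In the full game, let player II use $\mathsf b_n^j$ after the first action $j$. By (3.3) and (3.1), every payoff $H$ that player I can then obtain satisfies
$$\mathcal E[H-p_n-1/n]\le\mathcal E[F_n].$$
Consequently $\mathcal E[H]\le\mathcal E[F_n]+\varpi(\mathbb E|p_n|+1/n)$, and the right side tends to $w$. So the inf-sup of the full game is at most $w$. □

We turn to the converse. In the game (2.1), the two stopping options keep the value close to $\mathcal E[F]$, while the events on which the players stop reveal where $H$ is better than $F$.

**Theorem 3.2.** *If every one-date stopping game has a value, then $\mathcal E$ has conditional prices.*

**Proof.** Fix $t$ and $F$. All events in this proof belong to $\mathcal F_t$. Put
$$\nu_H(D)=\mathcal E\big[[H,F]_D\big]-\mathcal E[F].$$

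*Step 1: an approximate Hahn decomposition.* We claim that for every $H\in L$ and $\delta>0$ there is an event $A$ such that
$$\nu_H(D)\ge-\delta\ \text{ if }D\subset A,\qquad\nu_H(D)\le\delta\ \text{ if }D\subset A^c.\tag{3.4}$$

Fix $\varepsilon\in(0,1)$. Let $w$ be the value of the game (2.1), and let $A_n,B_n$ be $1/n$-optimal for the two players. Either player can stop everywhere, so $\mathcal E[F-\varepsilon]\le w\le\mathcal E[F+\varepsilon]$. Thus $|w-\mathcal E[F]|\le\varpi(\varepsilon)$. Next,
$$R(A_n\cup B_n^c,B_n)=R(A_n,B_n)+2\varepsilon\mathbf 1_{A_n^c\cap B_n^c}.$$
The left side is evaluated at no more than $w+1/n$, and $R(A_n,B_n)$ at no less than $w-1/n$. By (A3), $\mathbb P(A_n^c\cap B_n^c)\to0$.

If $D\subset A_n$, then $|R(A_n,D)-[H,F]_D|\le\varepsilon$. Hence $\nu_H(D)\ge-2\varpi(\varepsilon)-1/n$.

If $D\subset A_n^c$, then $|R(D,B_n)-[H,F]_D|\le\varepsilon$ outside $A_n^c\cap B_n^c$. Hence $\nu_H(D)\le2\varpi(2\varepsilon)+1/n$ for large $n$, uniformly in $D$.

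Taking first $\varepsilon$ small and then $n$ large gives (3.4).

*Step 2: an exact threshold.* We claim that for every $H\in L$ there is $\pi\in L_t$ such that, for all rational $r$,
$$\nu_{H-r}(D)\ge0\ \text{ if }D\subset\{\pi>r\},\qquad\nu_{H-r}(D)\le0\ \text{ if }D\subset\{\pi<r\}.\tag{3.5}$$

Let $A_n^r$ satisfy (3.4) for $H-r$ and $\delta=1/n$. Along a diagonal subsequence, $\mathbf 1_{A_n^r}$ converges weakly in $L^2(\mathcal F_t)$ for every rational $r$. Call the limit $\varphi^r$; it takes values in $[0,1]$.

Let $r<r'$ and $D=A_n^{r'}\setminus A_k^r$. Then $\nu_{H-r}(D)-\nu_{H-r'}(D)\le1/k+1/n$, and the two payoffs involved differ by $(r'-r)\mathbf 1_D$. By Lemma 2.1(ii), $\mathbb P(A_n^{r'}\setminus A_k^r)\to0$ as $n,k\to\infty$. Passing to the weak limit first in $k$ and then in $n$, we obtain
$$\varphi^{r'}(1-\varphi^r)=0\quad\text{a.s.}\tag{3.6}$$
Lemma 2.1(ii) and (3.4) also give $\varphi^r=0$ for $r>\|H-F\|$ and $\varphi^r=1$ for $r<-\|H-F\|$. So $\pi=\sup\{r\in\mathbb Q:\varphi^r>0\}$ belongs to $L_t$.

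By (3.6), $\varphi^r=1$ on $\{\pi>r\}$. If $D\subset\{\pi>r\}$, it follows that $\mathbb P(D\setminus A_n^r)\to0$. Applying (3.4) to $D\cap A_n^r$ and using Lemma 2.1(i), we get $\nu_{H-r}(D)\ge0$. The second half of (3.5) follows in the same way, since $\varphi^r=0$ on $\{\pi<r\}$.

*Step 3: the threshold is a price.* Apply Step 2 to $H-\pi$, and call the new threshold $\pi'$. Suppose that $\mathbb P(\pi'>0)>0$. There are rationals $r'>0$ and $r$ for which
$$D=\{\pi'>r'\}\cap\{r-r'<\pi<r\}$$
has positive probability. By (3.5), $\nu_{H-\pi-r'}(D)\ge0\ge\nu_{H-r}(D)$. But $H-\pi-r'<H-r$ on $D$, which contradicts strict monotonicity. The case $\mathbb P(\pi'<0)>0$ is excluded symmetrically, so $\pi'=0$.

Now (3.5) for $H-\pi$ says that $\nu_{H-\pi-r}(D)\le0\le\nu_{H-\pi+r}(D)$ for all $D$ and all rational $r>0$. Letting $r\downarrow0$ gives $\nu_{H-\pi}(D)=0$ for all $D$. That is, $H-\pi\sim_tF$. □

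**Remark 3.1.** This section does not use Brownian motion. Statements (a)–(d) are equivalent on every filtered probability space with trivial $\mathcal F_0$.

## 4 Impulse games: Discretization approach

Assume (A1)–(A2) and let the budgets be finite. Fix an integer $K\ge 2$, and put $\delta=S/K$ and $t_k=k\delta$.

The space $\mathbb R^n\times C[0,T]$ is separable. Hence there is a Borel *rounding* $\xi\mapsto\bar\xi$ from $U$ into a countable set $U_\delta\subset U$ such that
$$|\xi-\bar\xi|+\sup_t|c(t,\xi)-c(t,\bar\xi)|\le\delta .$$
We fix a rounding of $V$ into $V_\delta$ in the same way, using $\chi$.

In the next lemma, impulses at time $S$ are also allowed. Two pairs of controls are *$\delta$-close* if, almost surely, each player's impulses can be matched one to one so that matched times differ by at most $\delta$ and matched sizes are equal or related by rounding.

**Lemma 4.1.** *As $\delta\to0$, $\mathbb E|\Gamma(u,v)-\Gamma(u',v')|$ tends to zero uniformly over $\delta$-close pairs.*

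The proof is in the Appendix.

A plain time grid would give an advantage to the player who moves last. We remove this advantage by letting the players alternate at the deadline until both pass.

**Theorem 4.1.** *If every discrete game has a value, then every impulse game satisfying (A1)–(A2) with finite budgets has a value.*

**Proof.** *Step 1: the discrete game.* In a *round*, player I chooses a finite word over $U_\delta$, and then player II chooses a finite word over $V_\delta$. Words may be empty. There is one round at each of $t_1,\dots,t_{K-1}$, and there are $N_1+N_2+1$ rounds at $t_K=S$.

Letters beyond a player's budget are ignored. A round is *idle* if it contains no letter within budget. Everything after the first idle round at date $S$ is also ignored. The remaining letters are executed as impulses at their dates, and the payoff is given by (1.1)–(1.2).

This defines a discrete game; let $w_\delta$ be its value. By pathwise uniqueness for (1.1) up to stopping times, the payoff of any pair of strategies is again given by (1.1)–(1.2), with the random impulses that they generate. All payoffs are bounded uniformly in $\delta$.

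*Step 2: a strategy in continuous time.* Let $\mathsf b$ be $\delta$-optimal for player II. There are countably many histories $h$ at which he moves at date $S$, and $\mathcal F_S$ is generated by $\bigcup_{s<S}\mathcal F_s$. So we can modify $\mathsf b$ on an event of probability at most $\delta$ in such a way that each such action $\mathsf b_h$ is $\mathcal F_{s(h)}$-measurable for some $s(h)<S$. By Lemma 2.1(i), the modified strategy guarantees $w_\delta+o(1)$. Here and below, $o(1)$ tends to zero with $\delta$, uniformly in the opponent's behaviour.

Let $q_1<q_2<\dots$ be the times $t_1,\dots,t_{K-1}$, followed by $S-2^{-i}\delta$, $i\ge1$. Against a control $u$, player II keeps a history $h$ of complete rounds, initially empty. At time $q_j$ he forms the word $e$ of rounded impulses of $u$ that occurred strictly before $q_j$ and are not yet recorded in $h$. Then he proceeds as follows.

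* If $j<K$, he appends the round $(e,\mathsf b_{he})$ to $h$ and executes the letters of $\mathsf b_{he}$ that are within his budget.
* If $j\ge K$, he does the same, provided that $s(he)\le q_j$ and the round is not idle. Otherwise he does nothing.

Call the resulting control $\beta_\delta(u)$. Its action at $q_j$ is $\mathcal F_{q_j}$-measurable and, for each $\omega$, depends on $u$ only through the impulses before $q_j$. So $\beta_\delta$ is a nonanticipative strategy.

At most $N_1+N_2$ rounds are appended for $j\ge K$. Also, $u$ has finitely many impulses, all strictly before $S$. Hence $(h,e)$ is eventually constant, almost surely. Since $q_j\uparrow S>s(he)$, the final round $(e,\mathsf b_{he})$ must be idle. In particular, $e$ is empty.

Append this idle round to $h$, and complete the play with empty words of player I and the replies of $\mathsf b$. Each word of player I in this play is measurable at its date. So the play is generated by $\mathsf b$ and a strategy of player I that ignores the history. Its impulses are $\delta$-close to $(u,\beta_\delta(u))$. Lemmas 4.1 and 2.1(i) give
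$$\sup_uJ(u,\beta_\delta(u))\le w_\delta+o(1).\tag{4.1}$$

The same construction applies to a $\delta$-optimal strategy $\mathsf a$ of player I. The round considered at $q_j$ is now $(\mathsf a_h,e)$, where $e$ lists the unrecorded rounded impulses of player II before $q_j$, and the waiting condition is $s(h)\le q_j$. We obtain a strategy $\alpha_\delta$ with
$$\inf_vJ(\alpha_\delta(v),v)\ge w_\delta-o(1).\tag{4.2}$$
Thus $V^-\le w_\delta+o(1)$ and $V^+\ge w_\delta-o(1)$.

*Step 3: the reverse bounds.* Let $\alpha$ be any nonanticipative strategy. Let $v^0$ be the control without impulses, and put $v^{j+1}=\beta_\delta(\alpha(v^j))$. All these controls act only at the times $q_i$, so $v^0$ and $v^1$ agree before $q_1$.

Suppose that $v^j$ and $v^{j+1}$ agree before $q_{j+1}$. Then so do their images under $\alpha$. Hence $v^{j+1}$ and $v^{j+2}$ agree up to and including $q_{j+1}$, and therefore before $q_{j+2}$.

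By induction, there is $v\in\mathcal V$ that agrees with $v^j$ before $q_{j+1}$ for every $j$. Nonanticipativity gives $v=\beta_\delta(\alpha(v))$. By (4.1), $J(\alpha(v),v)\le w_\delta+o(1)$. As $\alpha$ was arbitrary, $V^+\le w_\delta+o(1)$. Symmetrically, (4.2) gives $V^-\ge w_\delta-o(1)$. Letting $\delta\to0$, we conclude that $V^-=V^+$. □

The next result completes the proof of Theorem 2.1.

**Theorem 4.2.** *Suppose that some one-date stopping game has no value. Then there are a deadline $S$ and data satisfying (A1)–(A2) for which $V^+<V^-$ for all budgets $N_1,N_2\in\{1,2,\dots,\infty\}$. One can take $b=0$, $\ell=0$, a continuous $\sigma=\sigma(t)$, a convex cone $U=V$, and constant costs $c=2\chi>0$. The inequality remains true under the rule that an impulse of player II cancels a simultaneous impulse of player I.*

These costs satisfy the inequalities imposed in [4, 18], namely $c\le2c-\chi-h$ and $\chi\le2\chi-h$, with $h=\chi$.

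**Proof.** Let $(t,F,H,\varepsilon)$ be such that
$$\underline w=\sup_A\inf_B\mathcal E[R(A,B)]<\overline w=\inf_B\sup_A\mathcal E[R(A,B)].$$
Then $t>0$, because at $t=0$ this is a finite deterministic game of perfect information. Put $S=t$.

Bounded Lipschitz functions of finitely many Wiener integrals with continuous integrands approximate every element of $L$ in $L^1$, with the same bound. By Lemma 2.1(i), we may therefore assume that
$$F=\varphi(X_T'),\qquad H=\psi(X_T'),\qquad X'_s=\int_0^s\sigma'(r)\,dW_r,$$
where $\sigma'$ is deterministic and continuous, and $\varphi,\psi$ are bounded and Lipschitz.

Take the state $(x_1,x_2,x')$, started at $0$. The first two coordinates move only by impulses, and the last component is $X'$. Let $U=V=\mathbb R_+^2\times\{0\}$, $\chi=\sup|\psi-\varphi|+\varepsilon$ and $c=2\chi$. With $y_i=\min(x_i^+,1)$, define
$$\Phi=\varphi(x')+(1-y_1)(1-y_2)(\psi-\varphi)(x')+\varepsilon(y_2-y_1)+cy_1-\chi y_2 .$$
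This function is bounded and Lipschitz, nondecreasing in $y_1$ and nonincreasing in $y_2$.

The *standard move* of player I is a single unit impulse in $x_1$. That of player II is a single unit impulse in $x_2$. Including costs, the payoffs are as follows.

| | II does nothing | II makes the standard move |
|---|---|---|
| **I does nothing** | $H$ | $F+\varepsilon$ |
| **I makes the standard move** | $F-\varepsilon$ | $F$ |

By the monotonicity of $\Phi$, a player who makes at least one effective impulse does no better, pathwise, than with the standard move.

Let $\alpha$ be a strategy, let $v^0$ be the control without impulses, and let $A\in\mathcal F_S$ be the event that $\alpha(v^0)$ has no impulse. Take $s<S$ and $D\in\mathcal F_s$. Let $v$ make the standard move at time $s$ on $D$, and nothing else. Then $v$ and $v^0$ agree before the stopping time $s\mathbf 1_D+S\mathbf 1_{D^c}$. So $\alpha(v)=\alpha(v^0)$ on $D^c$, and the table gives
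$$\Gamma(\alpha(v),v)\le(F+\varepsilon)\mathbf 1_D+H\mathbf 1_{A\setminus D}+(F-\varepsilon)\mathbf 1_{A^c\setminus D}.\tag{4.3}$$
Given $B\in\mathcal F_S$, choose such events $D$ converging to $A\setminus B$ in probability. The right side of (4.3) then converges boundedly in $L^1$ to $R(A,B)$. Hence $\inf_vJ(\alpha(v),v)\le\inf_B\mathcal E[R(A,B)]$, and so $V^+\le\underline w$.

Now let $\beta$ be a strategy, and let $B$ be the event that $\beta$ makes no impulse against the empty control. Let $u$ make the standard move at time $s$ on $D\in\mathcal F_s$. In the same way,
$$\Gamma(u,\beta(u))\ge(F-\varepsilon)\mathbf 1_D+H\mathbf 1_{B\setminus D}+(F+\varepsilon)\mathbf 1_{B^c\setminus D}.\tag{4.4}$$
Given $A\in\mathcal F_S$, let $D$ converge to $A^c$. The right side converges to $R(A,B)$, so $V^-\ge\overline w$.

Finally, consider the cancellation rule. Ties can occur only on $D$. The bound in (4.3) holds on $D$ whether or not player I acts. If her impulse is cancelled in (4.4), then only player II has acted, and the payoff is at least $F+\varepsilon$. So both estimates remain valid. □

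## 5 BSDEs with memory and model uncertainty

For a progressive process $\theta$ with $|\theta|\le\mu$, let $\mathbb Q^\theta$ be the Girsanov measure under which $W-\int\theta\,ds$ is a Brownian motion. Write $\mathbb E^\theta$ for its expectation. The domination condition of [3] is
$$\mathcal E[F]-\mathcal E[H]\le\sup_{|\theta|\le\mu}\mathbb E^\theta[F-H].\tag{5.1}$$
The densities of the $\mathbb Q^\theta$ and their inverses are bounded in $L^2$. Hence (5.1) implies (A3), by the Cauchy–Schwarz inequality.

We first check that Definition 2.4 includes Peng's semigroup.

**Proposition 5.1.** *Let $f(t,\omega,y,z)$ be progressive and uniformly Lipschitz in $(y,z)$, with $f(\cdot,0,0)$ bounded. Let $G_{s,t}F$ be the value at time $s$ of the BSDE with generator $f$ and terminal condition $F$ at time $t$. Then $\mathcal E=G_{0,T}$ satisfies (A3), and $G$ is a backward semigroup.*

**Proof.** We use the standard linearization of BSDEs [8]:
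$$G_{t,T}F-G_{t,T}H=\mathbb E^\theta\big[e^{\int_t^Ta_s\,ds}(F-H)\,\big|\,\mathcal F_t\big].$$
Here $a$ and $\theta$ depend on $F$ and $H$, and are bounded by the Lipschitz constant $C$ of $f$. This formula gives (A3). It also shows that $G_{t,T}$ commutes with pasting on $\mathcal F_t$, which gives (G2). Property (G1) follows from uniqueness.

By the same formula, the map $\pi\mapsto\pi+e^{-CT}\big(G_{t,T}(H-\pi)-G_{t,T}F\big)$ is a contraction of $L_t$ with ratio at most $1-e^{-2CT}$. Its fixed point gives (G3). □

We now allow memory. Let $\Lambda:\Omega\times L^2([0,T];\mathbb R^d)\to\mathbb R$ be jointly measurable, with $\Lambda(\cdot,0)\in L^2$ and
$$|\Lambda(\omega,z)-\Lambda(\omega,z')|\le\mu\int_0^T|z_s-z'_s|\,ds,\qquad\mu^2T<1.\tag{5.2}$$
Consider the equation
$$y=F+\Lambda(Z)-\int_0^TZ_s\,dW_s,\qquad(y,Z)\in\mathbb R\times\mathcal M^2,\tag{5.3}$$
where $\Lambda(Z)$ is evaluated path by path. When $\Lambda(Z)=\int_0^Tg(s,(Z_r)_{r\le s})\,ds$, this is a BSDE with a time-delayed generator, a type of equation introduced by Delong and Imkeller [6].

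**Lemma 5.1.** *Let $\mu^2T<1$, and let $\gamma$ be a measurable process, not necessarily adapted, with $|\gamma|\le\mu$. There is a progressive $\theta$ with $|\theta|\le\mu$ and $\theta_s=\mathbb E^\theta[\gamma_s|\mathcal F_s]$ for almost every $s$.*

The proof is in the Appendix.

**Theorem 5.1.** *Assume (5.2). For each $F\in L^2(\mathcal F_T)$, equation (5.3) has a unique solution. The criterion $\mathcal E_\Lambda[F]=y$ satisfies (5.1) and has conditional prices. Hence all the statements of Theorem 2.1 hold for it.*

**Proof.** Fix $t$, $H\in L^2$, and a process $Z\in\mathcal M^2$ on $[0,t]$. To each extension $Z'$ of $Z$ to $[0,T]$, associate the extension whose part on $(t,T]$ is the integrand in the martingale representation of $H+\Lambda(Z')$. By (5.2) and the Itô isometry, this map is a contraction with ratio $\mu\sqrt T$. So there is a unique extension $Z'$ such that
$$H+\Lambda(Z')-\int_0^TZ'_s\,dW_s\quad\text{is }\mathcal F_t\text{-measurable}.\tag{5.4}$$
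For $t=0$, this proves existence and uniqueness for (5.3).

Let $(y,Z)$ and $(\tilde y,\tilde Z)$ solve (5.3) for $F$ and $\tilde F$. By (5.2), we can write
$$\Lambda(Z)-\Lambda(\tilde Z)=\int_0^T\gamma_s\cdot(Z_s-\tilde Z_s)\,ds,\qquad|\gamma|\le\mu,$$
taking for $\gamma_s$ a random multiple of the unit vector along $Z_s-\tilde Z_s$. Let $\theta$ be given by Lemma 5.1. Since $Z-\tilde Z$ is adapted,
$$\mathbb E^\theta\int_0^T(Z-\tilde Z)\,dW=\mathbb E^\theta\int_0^T\theta\cdot(Z-\tilde Z)\,ds=\mathbb E^\theta\int_0^T\gamma\cdot(Z-\tilde Z)\,ds .$$
Subtracting the two equations gives $y-\tilde y=\mathbb E^\theta[F-\tilde F]$. This proves (5.1). It also shows that $\mathcal E_\Lambda$ is continuous and strictly increasing on $L^2$.

Now let $F,H\in L$, and let $(y,Z)$ solve (5.3) for $F$. Extend $Z|_{[0,t]}$ to $Z'$ as in (5.4), and write the variable in (5.4) as $y+\pi$. For $B\in\mathcal F_t$, the process $Z'\mathbf 1_B+Z\mathbf 1_{B^c}$ is adapted, because $Z'=Z$ on $[0,t]$. Together with $y$, it solves (5.3) for $[H-\pi,F]_B$. Thus
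$$\mathcal E_\Lambda\big[[H-\pi,F]_B\big]=y\qquad\text{for all }B\in\mathcal F_t .$$
Taking $B=\{\pm\pi>\|H-F\|\}$ and using strict monotonicity shows that $\pi$ is bounded. So $\pi$ is a conditional price. □

A criterion is *filtration consistent* [3] if for all $F$ and $t$ there is $Y\in L_t$ with $\mathcal E[F\mathbf 1_B]=\mathcal E[Y\mathbf 1_B]$ for all $B\in\mathcal F_t$. The next example shows that the existence of values does not imply this property, even under (5.1).

**Proposition 5.2.** *Let $d=1$, $\mu>0$ and $\mu^2T<1$. The criterion*
$$\mathcal E[F]=\min\big\{\mathbb E^\theta[F]:\ |\theta|\le\mu,\ \theta\text{ is a }\mathbb Q^\theta\text{-martingale}\big\}$$
*satisfies (5.1) and all the statements of Theorem 2.1. It is not filtration consistent.*

**Proof.** Take $\Lambda(z)=-\mu|\int_0^Tz_s\,ds|$. Let $(y,Z)$ solve (5.3), and put $I=\int_0^TZ_s\,ds$. Then $F=y+\int_0^T Z\,dW+\mu|I|$. For $\theta$ as in the statement,
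$$\mathbb E^\theta[F]=y+\mathbb E^\theta[\theta_TI+\mu|I|]\ge y .$$
Equality holds for the $\theta$ given by Lemma 5.1 with $\gamma_s\equiv-\mu\operatorname{sgn}I$. So $\mathcal E=\mathcal E_\Lambda$, and Theorem 5.1 applies.

Let $t=T/2$, and let $\rho$ be the first time after $t$ at which $|W-W_t|=1$, capped at $T$. Put
$$H=-(W_\rho-W_t)+\mu(\rho-t)\in L .$$
For $B\in\mathcal F_t$, the process $Z=-\mathbf 1_B\mathbf 1_{(t,\rho]}$ shows that $\mathcal E[H\mathbf 1_B]=0$. Thus $H\sim_t0$. Since $\mathcal E$ commutes with the addition of constants, $Y_t[H+a]=a$ for every real $a$.

Suppose that $\mathcal E$ is filtration consistent. By strict monotonicity, the variable $Y=\mathcal E[F|\mathcal F_t]$ in the definition is unique. Hence $\mathcal E[F\mathbf 1_B|\mathcal F_t]=Y\mathbf 1_B$ for $B\in\mathcal F_t$, so $\mathcal E[\,\cdot\,|\mathcal F_t]$ commutes with pasting. It follows that $\mathcal E\big[[F,Y]_B\big]=\mathcal E[Y]$ for all such $B$, which means that $Y=Y_t[F]$.

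Consequently $\mathcal E[H+\zeta|\mathcal F_t]=\zeta$, and so $\mathcal E[H+\zeta]=\mathcal E[\zeta]$, for every simple $\zeta\in L_t$. By continuity on $L^2$, $\mathcal E[H+W_t]=\mathcal E[W_t]$.

On the other hand, the choices $Z=\mathbf 1_{[0,t]}$ and $Z=\mathbf 1_{[0,t]}-\mathbf 1_{(t,\rho]}$ give
$$\mathcal E[W_t]=-\mu t=\mathcal E[H+W_t-2\mu(\rho-t)]<\mathcal E[H+W_t].$$
This is a contradiction. □

The next theorem is a partial converse of Theorem 5.1.

**Theorem 5.2.** *Suppose that $\mathcal E[0]=0$, that (5.1) holds, and that the statements of Theorem 2.1 hold. For each $F\in L$, the process $Y_t=Y_t[F]$ has a continuous version, and there are $g,Z\in\mathcal M^2$ such that*
$$Y_t=F+\int_t^Tg_s\,ds-\int_t^TZ_s\,dW_s,\qquad Y_0=\mathcal E[F],\qquad|g|\le\mu|Z|.$$
*Moreover, if $Y_t[H]=Y_t[F]$ and $B\in\mathcal F_t$, then*
$$Y_s\big[[H,F]_B\big]=\big[Y_s[H],Y_s[F]\big]_B\qquad\text{for all }s\in[0,T].\tag{5.5}$$

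Identity (5.5) says that, once the past of the solution is fixed, its future on $B$ does not depend on what happens outside $B$.

**Proof.** By (5.1), $\mathcal E$ preserves constants, so $Y_0=\mathcal E[F]$. By (3.1), $|Y_t|\le\|F\|$.

For $s<t$, put $h=t-s$ and $k_h=(e^{\mu^2h}-1)^{1/2}$. Let $m$ and $\Sigma^2$ be the conditional mean and variance of $Y_t-Y_s$ given $\mathcal F_s$, under $\mathbb P$. By the Cauchy–Schwarz inequality,
$$\big|\mathbb E^\theta[Y_t-Y_s|\mathcal F_s]-m\big|\le k_h\Sigma .$$
Since $Y_t\sim_sY_s$, condition (5.1) gives, for $B\in\mathcal F_s$,
$$0\le\sup_\theta\mathbb E^\theta[\pm\mathbf 1_B(Y_t-Y_s)]\le\sup_\theta\mathbb E^\theta[\mathbf 1_B(k_h\Sigma\pm m)].$$
For $B=\{k_h\Sigma\pm m<0\}$, the right side is negative unless $B$ is null. Therefore
$$|m|\le k_h\Sigma.\tag{5.6}$$
It follows that
$$\mathbb EY_t^2-\mathbb EY_s^2\ge\mathbb E[2Y_sm+\Sigma^2]\ge\tfrac12\mathbb E\Sigma^2-2\|F\|^2k_h^2 .$$
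So the sums of $\mathbb E\Sigma^2$ over the dyadic partitions of $[0,T]$ are bounded.

Let $g^n$ equal $-m/h$ on each interval $(s,t]$ of the $n$th dyadic partition. By (5.6), the sequence $g^n$ is bounded in $\mathcal M^2$. Let $g$ be a weak limit point. At the points of the $n$th partition, $Y_s=\mathbb E[F+\int_s^Tg^n\,dr|\mathcal F_s]$. Hence
$$Y_s=\mathbb E\Big[F+\int_s^Tg_r\,dr\,\Big|\,\mathcal F_s\Big]$$
for dyadic $s$. For other $s$, let a dyadic $t$ decrease to $s$ and use $|m|\le k_h\|F\|$ to obtain the same formula. Martingale representation gives the continuous version and $Z$.

On each dyadic interval, $g^n=h^{-1}\mathbb E[\int_s^tg\,dr|\mathcal F_s]$, so $g^n\to g$ in $\mathcal M^2$. Likewise, the step processes $h^{-1}\mathbb E[\int_s^t|Z|^2dr|\mathcal F_s]$ converge to $|Z|^2$ in $L^1(dt\otimes\mathbb P)$. Also,
$$\Sigma\le\mathbb E\Big[\int_s^t|Z|^2dr\Big|\mathcal F_s\Big]^{1/2}+h^{1/2}\,\mathbb E\Big[\int_s^tg^2dr\Big|\mathcal F_s\Big]^{1/2}.$$
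Since $k_h/\sqrt h\to\mu$, dividing (5.6) by $h$ and passing to the limit gives $|g|\le\mu|Z|$.

For $s\le t$, both sides of (5.5) equal $Y_s[F]$ by Proposition 3.1. Let $s>t$ and $D\in\mathcal F_s$. The variables $[Y_s[H],H]_D$ and $[Y_s[F],F]_D$ are $\sim_s$-equivalent to $H$ and $F$ respectively, so both lie in the $\sim_t$-class of $F$. Their pasting on $B$ is therefore evaluated at $\mathcal E[F]$, whatever $D$ is. This says that $[Y_s[H],Y_s[F]]_B\sim_s[H,F]_B$, which is (5.5). □

We finish with a negative result. It applies to criteria that depend continuously on the expectations under a compact family of models.

**Theorem 5.3.** *Assume (A3), and suppose that $\mathcal E[F_n]\to\mathcal E[F]$ whenever $F_n\to F$ weak\* in $L$. The statements of Theorem 2.1 hold if and only if for each $F\in L$ there is a probability $\mathbb Q\sim\mathbb P$ such that*
$$\{H:\mathcal E[H]=\mathcal E[F]\}=\{H:\mathbb E^{\mathbb Q}[H]=\mathbb E^{\mathbb Q}[F]\}.$$

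**Proof.** If such a $\mathbb Q$ exists, then $\mathbb E^{\mathbb Q}[H-F|\mathcal F_t]$ is a conditional price.

Conversely, assume (b), and fix $F$ and $t>0$. For $\lambda\in(0,1)$, let $B_n$ be the event that the fractional part of $nW^1_t$ is less than $\lambda$. Then $\mathbf 1_{B_n}\to\lambda$ weak\*. The $\sim_t$-class of $F$ is stable under pasting, and by assumption it is closed under weak\* limits of sequences. It is therefore convex. By uniqueness of prices, $H\mapsto\pi_t(H|F)$ is affine.

Let $t\downarrow0$. The variables $\pi_t(H|F)$ are uniformly bounded, and $L^1$ is separable, so every sequence of them has a weak\* convergent subsequence. The limit is a constant $a$, by Blumenthal's zero-one law. By (3.1), $\mathcal E[H-a]=\mathcal E[F]$, so $a=\pi_0(H|F)$. Thus $\pi_t(H|F)\to\pi_0(H|F)$ weak\*, and $\pi_0(\cdot|F)$ is affine.

The functional $\zeta\mapsto\pi_0(F+\zeta|F)$ is therefore linear. It is positive and sends $1$ to $1$. By Lemma 2.1, it tends to $0$ on indicators of events decreasing to the empty set, and it is strictly positive on indicators of non-null events. So it is the expectation under a probability $\mathbb Q\sim\mathbb P$. Finally, $\mathcal E[H]=\mathcal E[F]$ if and only if $\pi_0(H|F)=0$. □

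**Corollary 5.1.** *Let $\mathcal P$ be a set of probabilities equivalent to $\mathbb P$, compact in total variation and with at least two elements. Under $\mathcal E[F]=\min_{\mathbb Q\in\mathcal P}\mathbb E^{\mathbb Q}[F]$, some impulse game of the form described in Theorem 4.2 has no value.*

**Proof.** The difference $\mathcal E[F]-\mathcal E[H]$ lies between the minimum and the maximum of $\mathbb E^{\mathbb Q}[F-H]$ over $\mathcal P$. Compactness and equivalence then give (A3). Weak\* convergent sequences converge uniformly on compact subsets of $L^1$, so Theorem 5.3 applies.

If the level set of $0$ were the kernel of an expectation, then $\mathcal E$ would equal that expectation, because $\mathcal E$ commutes with the addition of constants. A minimum of two or more distinct expectations is not linear. So (d) fails, and Theorem 4.2 applies. □

**Remark 5.1.** Let $d=1$ and $0<\mu^2T<1$, and take the worst case over a class of drifts bounded by $\mu$. Three natural classes behave in three different ways.

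* For all adapted drifts, as in Chen and Epstein [2], the criterion is filtration consistent and all the games of Theorem 2.1 have a value (Proposition 5.1).
* For martingale drifts, the criterion is not filtration consistent, but all these games still have a value (Proposition 5.2).
* For constant drifts, some impulse game has no value (Corollary 5.1).

## 6 Concluding remarks

Under (A3), the existence of values for impulse games with finite budgets is equivalent to the existence of a backward semigroup, and the semigroup can be recovered from one-date stopping games. The proof uses no HJBI equation, and the criterion need not be Markovian.

Three questions are left open. First, our sufficiency proof uses finite budgets, and we do not know whether they can be replaced by the cost inequalities of [4] for every criterion with a backward semigroup. Second, our necessity proof uses deadlines before the payment date, and we do not know whether the games with $S=T$ already force the semigroup. Third, Theorem 5.2 does not show that $g$ is a function of the past of $Z$, so we do not claim that every dominated criterion with a backward semigroup has the form (5.3). Generators that depend on the controlled state in a general way, as in [18], also lie outside the form (1.3).

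## A The Proofs of Lemmas 4.1 and 5.1

**Proof of Lemma 4.1.** Put $N=N_1+N_2$. Let $I_s$ and $I'_s$ be the sums of all impulses up to time $s$ in the two pairs, and let $X$ and $X'$ be the corresponding states. We have $|I_s-I'_s|\le N\delta$ at $s=T$, and for all $s$ outside a random set of Lebesgue measure at most $N\delta$.

Put $\Delta=(X-I)-(X'-I')$. Each $\phi\in\{b,\sigma,\ell\}$ is bounded and Lipschitz, so
$$\int_0^s|\phi(r,X_r)-\phi(r,X'_r)|^2dr\le C\delta+C\int_0^s|\Delta_r|^2dr .$$
The Itô isometry and Gronwall's lemma give $\sup_s\mathbb E|\Delta_s|^2\le C\delta$. Hence the terms of (1.2) that involve $\Phi$ and $\ell$ differ by at most $C\sqrt\delta$ in $L^1$.

The costs differ by at most $N(\delta+\varpi_0(\delta))$, where $\varpi_0$ is a common modulus of continuity in time for $c$ and $\chi$. None of these bounds depends on the controls. □

**Proof of Lemma 5.1.** The progressive processes bounded by $\mu$ form a complete metric space for the norm of $L^\infty(dt\otimes\mathbb P)$. Let $\Psi(\theta)$ be the optional projection of $\gamma$ under $\mathbb Q^\theta$. It belongs to this space.

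The conditional relative entropy of $\mathbb Q^\theta$ with respect to $\mathbb Q^{\theta'}$ given $\mathcal F_s$ equals
$$\tfrac12\,\mathbb E^\theta\Big[\int_s^T|\theta_r-\theta'_r|^2dr\,\Big|\,\mathcal F_s\Big]\le\tfrac T2\|\theta-\theta'\|_\infty^2 .$$
Pinsker's inequality bounds the $L^1$ distance of two probabilities by the square root of twice their relative entropy. Therefore
$$|\Psi(\theta)_s-\Psi(\theta')_s|\le\mu\sqrt T\,\|\theta-\theta'\|_\infty .$$
Since $\mu^2T<1$, the map $\Psi$ has a fixed point. □

## References

[1] R. Buckdahn and J. Li, Stochastic differential games and viscosity solutions of Hamilton–Jacobi–Bellman–Isaacs equations, *SIAM J. Control Optim.* 47 (2008).

[2] Z. Chen and L. Epstein, Ambiguity, risk, and asset returns in continuous time, *Econometrica* 70 (2002).

[3] F. Coquet, Y. Hu, J. Mémin and S. Peng, Filtration-consistent nonlinear expectations and related $g$-expectations, *Probab. Theory Related Fields* 123 (2002).

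[4] A. Cosso, Stochastic differential games involving impulse controls and double-obstacle quasi-variational inequalities, *SIAM J. Control Optim.* 51 (2013); arXiv:1206.1219.

[5] E. Dekel, An axiomatic characterization of preferences under uncertainty: weakening the independence axiom, *J. Econom. Theory* 40 (1986).

[6] Ł. Delong and P. Imkeller, Backward stochastic differential equations with time delayed generators: results and counterexamples, *Ann. Appl. Probab.* 20 (2010).

[7] B. El Asri and S. Mazid, Zero-sum stochastic differential game in finite horizon involving impulse controls, arXiv:1706.08880.

[8] N. El Karoui, S. Peng and M.-C. Quenez, Backward stochastic differential equations in finance, *Math. Finance* 7 (1997).

[9] R. J. Elliott and N. J. Kalton, The existence of value in differential games, *Mem. Amer. Math. Soc.* 126 (1972).

[10] W. H. Fleming and P. E. Souganidis, On the existence of value functions of two-player, zero-sum stochastic differential games, *Indiana Univ. Math. J.* 38 (1989).

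[11] S. Grant, A. Kajii and B. Polak, Decomposable choice under uncertainty, *J. Econom. Theory* 92 (2000).

[12] M. Grigorova, M.-C. Quenez and P. Yuan, Non-linear non-zero-sum Dynkin games with Bermudan strategies, arXiv:2311.01086.

[13] A. J. Hoffman and R. M. Karp, On nonterminating stochastic games, *Management Sci.* 12 (1966).

[14] M. J. Machina, Dynamic consistency and non-expected utility models of choice under uncertainty, *J. Econom. Literature* 27 (1989).

[15] S. Peng, BSDE and stochastic optimizations, in J. Yan, S. Peng, S. Fang and L. Wu, *Topics in Stochastic Analysis*, Science Press, Beijing, 1997.

[16] M. Perninge, Probabilistic representation for viscosity solutions to double-obstacle quasi-variational inequalities, arXiv:2409.04207.

[17] M. Perninge, Zero-sum stochastic differential games of impulse control with random intervention costs, arXiv:2505.07666.

[18] L. Zhang, A BSDE approach to stochastic differential games involving impulse controls and HJBI equation, arXiv:1903.07986.
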